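# Occam's Razor for Unions of Rectangles Below the Noise Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *noise-tolerant Occam algorithm* in the sense of Sakakibara [Sak90] seeks a small hypothesis whose rate of disagreement with the sample is at most a threshold $\tau$, set slightly above the noise rate $\eta$. We ask what happens when the threshold lies below the noise rate. We answer this for the example treated in [Sak90], unions of axis-parallel rectangles, in every dimension $k\ge2$ and under every bounded density on the cube. The smallest hypothesis that meets the threshold on $m$ examples has
$$\bigl(h(\eta)-h(\tau)+o(1)\bigr)\frac{m}{(k-1)\ln\ln m}$$
rectangles, where $h$ is the binary entropy, and its error tends to $(\eta-\tau)/(1-2\tau)$. For $\tau=0$ the greedy algorithm attains this size. We also find the limiting error of the algorithm of [Sak90] under unrestricted noise. Finally, planar rectangles are exactly twice as expressive on worst-case points as on random points: unions of $s$ of them have VC dimension $(2+o(1))\,s\log_2\log_2 s$.

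## 1 Introduction

When labels are reversed at random with probability $\eta$ [AL88], even the target concept disagrees with about $\eta m$ of $m$ examples. Sakakibara [Sak90] therefore replaced the consistency required of an Occam algorithm by a threshold $\tau>\eta$ on the rate of disagreement. He illustrated the definition with a greedy algorithm for unions of rectangles, assuming that only negative labels are reversed.

The threshold is computed from a bound on $\eta$ supplied by the user. If that bound is too optimistic, then $\tau$ may fall below $\eta$, and the algorithm has to fit part of the noise. How many rectangles does this cost, and how wrong is the resulting hypothesis?

The main contribution of this paper is an exact asymptotic answer to both questions. Each rectangle carries $(k-1)\ln\ln m$ nats of information about the labels, and unions of rectangles attain Shannon's rate-distortion bound $h(\eta)-h(\tau)$ for the noise. This determines the error of the smallest hypothesis. As an application, we compute the error of Sakakibara's algorithm when his restriction on the noise is dropped. We then show that on the most favorable planar point sets a rectangle carries $2\ln\ln m$ nats, and no more.

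## 2 Noisy Samples and Unions of Rectangles

Fix $k\ge2$ and a distribution $P$ on $[0,1]^k$ with density at most a constant $\beta$. A *rectangle* is a product of $k$ closed intervals. A *hypothesis* $G$ is a finite union of rectangles, and its *size* is their number. The *target* $C$ is a fixed hypothesis with $\pi=P(C)\in(0,1)$. The *error* of $G$ is $P(G\triangle C)$.

A sample consists of $m$ independent points drawn from $P$ and labeled by $C$. Each label in a set $Z$ is then reversed independently with probability $\eta\in(0,\frac12)$. For *classification noise*, $Z$ is the whole cube. For the *restricted noise* of [Sak90], $Z$ is the complement $\bar C$. Put $\nu=P(Z)$.

> A hypothesis *$\tau$-fits* the sample if it disagrees with at most $\tau\nu m$ examples. The least size of such a hypothesis is $s_m(\tau)$.

*Algorithm A* of [Sak90], based on the partial cover algorithm of [KL88], repeatedly adds a rectangle that contains no negative example and as many uncovered positive examples as possible.

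The hyperplanes through the faces of the rectangles of $C$ cut the cube into finitely many rectangles. Those of positive probability are called *regions*. We write
$$\Lambda=(k-1)\ln\ln m .$$
"Whp" means with probability tending to 1 as $m\to\infty$, and inequalities are asserted for large $m$. The binary entropy $h$ and the binary relative entropy $d(\cdot\|\cdot)$ are in nats. From [CT06] we use Pinsker's inequality, whose binary form is $d(x\|y)\ge2(x-y)^2$, and the estimate
$$\frac{e^{-t\,d(a/t\|u)}}{t+1}\le\Pr[\mathrm{Bin}(t,u)=a]\le e^{-t\,d(a/t\|u)}.\tag{1}$$
We also use Janson's inequality in the form of [RW15, Theorem 1]. If $E_i$ are increasing events in finitely many independent bits, then
$$\Pr[\text{no }E_i\text{ occurs}]\le e^{-\mu+\Delta/2}.\tag{2}$$
Here $\mu=\sum_i\Pr[E_i]$, and $\Delta$ is the sum of $\Pr[E_i\cap E_j]$ over ordered dependent pairs with $i\ne j$.

## 3 Occam's Razor and Overfitting

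**Length-based results** Manoj and Srebro [MS23] determined the limiting error of the shortest program consistent with a sample under random label noise. Harel et al. [HHV+24] bounded the overfitting of minimal threshold networks, and Zhu and Srebro [ZS25] studied penalized description length. We follow their approach of playing an upper bound on size against an information-theoretic lower bound. Programs and networks can implement a good code for the noise by computation. A union of rectangles has no such mechanism, so the code must be found in the geometry of the sample. A discrete relative of the case $\tau=0$ is the shortest DNF of a random Boolean function [Pip03].

**Dimension-based results** The analysis in [Sak90] uses the bound $O(ks\log s)$ of [BEHW89] on the VC dimension of unions of $s$ rectangles. The construction in [CKM18] shows that this order is right for $k\ge4$.

In the plane, a factor $\log\log$ is familiar from $\epsilon$-nets for rectangles [AES10, PT13]. Following [CPST09], Pach and Tardos [PT13] showed that whp every half of a random $m$-point set misses some rectangle containing $\frac15\log_2\log_2m$ of the points. Lemma 1 below uses their method of exposing one coordinate digit by digit. It replaces $\frac15$ by $1-o(1)$ and treats all proportions and all dimensions. The exact constant is needed here, since the limiting error is deduced from the agreement of the upper and lower bounds.

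Finding a smallest consistent union of rectangles is NP-hard in the worst case [BCD+12], and the general guarantee for the greedy algorithm is a logarithmic factor [Chv79].

## 4 Fitting Below the Noise Rate

**Finding a good rectangle** The first lemma holds for all subsets of the sample at once. It can therefore be applied at every step of an adaptive procedure.

**Lemma 1** *Fix $0<\delta<1/k$. Whp the following holds for all disjoint sets $U,N$ of sample points with $|U|\ge m/\Lambda^2$. Put $u=|U|/|U\cup N|$. If integers $1\le a\le t\le\Lambda^2$ satisfy*
$$t\,d(a/t\,\|\,u)\le(1-\delta)\Lambda,$$
*then some rectangle contains at least $a$ points of $U$ and at most $t-a$ points of $N$.*

*Proof.* By rejection sampling, the sample is whp a subset of $M=\lceil2\beta m\rceil$ independent uniform points. It suffices to prove the property for these points. Let
$$J=\Bigl\lfloor\log_2\frac m{\ln m}\Bigr\rfloor,\qquad g=\lceil2k\log_2\ln m\rceil,\qquad L=\Bigl\lfloor\frac J{kg}\Bigr\rfloor .$$
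Then $L\le\ln m$ and $L^{k-1}=e^{\Lambda}\Lambda^{-O(1)}$.

For $0\le j<L$, a *shape of level $j$* is an integer vector $(i_1,\dots,i_k)$ with sum $J$, with $i_k=jg$, and with $i_2,\dots,i_{k-1}\in\{0,g,\dots,(L-1)g\}$. Each level has $S=L^{k-2}$ shapes. A shape divides the cube into $2^J$ dyadic cells with sides $2^{-i_1},\dots,2^{-i_k}$.

We expose the first $k-1$ coordinates of all points at the start. At level $j$ we expose bits $jg+1,\dots,(j+1)g$ of their last coordinates. Membership in the cells of level $j$ is known before these bits are exposed.

Call a point *bad at level $j$* if some other point shares a cell with it in two different shapes of that level. Cells of two such shapes intersect in volume at most $2^{-J-g}$. The expected number of bad points, summed over all levels, is thus at most $LM^2S^2\,2^{-J-g}=O(m/\ln^2m)$. Call a level *typical* if it has at most $m/\ln m$ bad points. Whp all levels are typical.

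Now fix $U,N$ as sets of indices, and fix $a,t$. Let $n$ be the power of two in $[\Lambda^8,2\Lambda^8)$, and put $\xi=\Lambda^{-6}$. Condition on a history before level $j$ for which this level is typical.

In each cell, sort the points of $U\cup N$ by first coordinate and divide them into consecutive groups of $n$, leaving fewer than $n$ over. Keep a group if it has no bad point and at least $(u-\xi)n$ points of $U$. For a given shape, the leftovers and the groups with bad points contain at most $2nm/\ln m$ points. The groups with too few points of $U$ contain at most $(u-\xi)|U\cup N|\le|U|-m/\Lambda^8$ points of $U$. Hence at least $m/(2n^2)$ groups of each shape are kept.

*Select* a point if its next $g$ bits place it in the lowest fraction $t/n$ of its cell in the last coordinate. Since $n$ divides $2^g$, points are selected independently with probability $t/n$. A kept group *succeeds* if at least $a$ of its points in $U$, and at most $t-a$ of its points in $N$, are selected. The selected points of a group are the intersection of $U\cup N$ with a rectangle, so one success suffices.

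Exactly $t$ points of a group are selected with probability at least $1/(n+1)$, by (1). Given this, they form a uniformly random $t$-subset. When they are drawn in turn, each lies in $U$ with conditional probability at least $u-\xi-t/n\ge u-2\xi$. Since $u\ge1/(3\beta\Lambda^2)$, we have $(1-2\xi/u)^t\ge\frac12$, and therefore
$$\Pr[\mathrm{Bin}(t,u-2\xi)\ge a]\ge\tfrac12\Pr[\mathrm{Bin}(t,u)=a].$$
By (1), a kept group succeeds with probability at least $q=e^{-(1-\delta)\Lambda}/n^2$. Intersect each success event with an independent coin toss so that its probability is exactly $q$.

These events are increasing in the coins, in the selection of points of $U$, and in the non-selection of points of $N$. A kept group meets at most $nS$ others, each in a single point. Conditioning on the status of one point multiplies a probability by at most $n$, so two overlapping events both occur with probability at most $nq^2$. In (2) we thus have
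$$\mu\ge\frac{Sqm}{2n^2},\qquad\Delta\le\mu\,n^2Sq\le\mu(\ln m)^{\delta(k-1)-1}\le\mu .$$
Consequently, the probability that all levels are typical and no group succeeds is at most
$$\exp\Bigl(-\frac{LSqm}{4n^2}\Bigr)=\exp\bigl(-m\,e^{\delta\Lambda}\Lambda^{-O(1)}\bigr).$$
A union bound over the at most $3^M\Lambda^4$ choices of $U,N,a,t$ completes the proof. □

**The information in a hypothesis** For the converse we approximate all small hypotheses by a family fixed in advance.

**Lemma 2** *For each $s\le m/\Lambda$ there is a family of at most $e^{s\Lambda+o(m)}$ pairs of sets $(G^-,G^+)$, each with $P(G^+\setminus G^-)=O(1/\Lambda)$, such that every hypothesis $G\subseteq[0,1]^k$ of size at most $s$ satisfies $G^-\subseteq G\subseteq G^+$ for some pair. The estimates are uniform in $s$.*

*Proof.* Put $\rho=1+8/\Lambda$. Dilating finitely many intervals by $\rho$ about their centers multiplies the length of their union by at most $\rho$, because each stays within the dilate of its connected component. Applying this one coordinate at a time, dilating finitely many rectangles multiplies the volume of their union by at most $\rho^k$.

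A subinterval of $[0,1]$ is *regular of order $i\ge0$* if its length is at most $2^{-i}$ and its endpoints are multiples of $2^{-i}/\Lambda$. There are at most $4\Lambda^22^i$ of them. Every subinterval of length in $(2^{-i-1},2^{-i}]$ lies between one of them and its $\rho$-dilate.

A rectangle is *regular* if its sides are regular with orders summing to at most $\log_2m$. The number $T$ of regular rectangles satisfies
$$T\le2m(1+\log_2m)^{k-1}(4\Lambda^2)^k=m\,e^\Lambda\Lambda^{O(1)}.$$
Every rectangle of volume at least $1/m$ lies between a regular rectangle and its dilate.

Given $G$, mark its rectangles of volume less than $1/m$ and enlarge them, within the cube, to volume $1/m$. Then replace every rectangle by a regular one as above. Let $G^-$ be the union of the unmarked regular rectangles, and let $G^+$ be the union of the dilates of all of them. The volume of $G^+\setminus G^-$ is at most $\rho^k-1+\rho^ks/m=O(1/\Lambda)$. For $s\ge1$ the number of pairs is at most $(2eT/s)^s=e^{s\Lambda+o(m)}$, and the case $s=0$ is trivial. □

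For $V\in\{C,\bar C\}$, let $p_V$ be the probability that an example in $V$ is labeled $+$. Given $G$, let $f_V^+$ and $f_V^-$ be the fractions of the positive and of the negative examples in $V$ that lie in $G$. A fraction of an empty set is taken to be 0. Put
$$f_V=p_Vf_V^++(1-p_V)f_V^-,\qquad I_V=h(f_V)-p_Vh(f_V^+)-(1-p_V)h(f_V^-).$$
Thus $I_V$ is the mutual information between label and prediction in $V$.

**Lemma 3** *Whp, uniformly over all hypotheses $G$ of size $s\le m/\Lambda$,*
$$\sum_VP(V)\Bigl[I_V+2\bigl(f_V-P(G\mid V)\bigr)^2\Bigr]\le\frac{s\Lambda}m+o(1).\tag{3}$$

*Proof.* Fix $\gamma>0$. Condition on the label of each example and on whether it lies in $C$. The examples in $V$ then have independent positions with law $P(\cdot\mid V)$. Let $m_V^\pm$ be the sizes of the four classes. For a fixed set $G$, put
$$Q=\sum_{V,\pm}m_V^\pm\,d\bigl(f_V^\pm\,\|\,P(G\mid V)\bigr).$$
By (1), $\Pr[Q>s\Lambda+\gamma m]\le(m+1)^4e^{-s\Lambda-\gamma m}$. Hence whp $Q\le s\Lambda+\gamma m$ for every $s$ and every set $G^-$ in the corresponding family of Lemma 2.

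Whp each class size is $1+o(1)$ times its expectation. Moreover, for every $x$,
$$p_V\,d(f_V^+\|x)+(1-p_V)\,d(f_V^-\|x)=I_V+d(f_V\|x)\ge I_V+2(f_V-x)^2 .$$
Since $\gamma$ is arbitrary, (3) holds for the sets $G^-$.

A given difference $G^+\setminus G^-$ contains $\gamma m$ or more examples with probability at most $2^m\,O(1/\Lambda)^{\gamma m}$. There are only $e^{O(m)}$ pairs, so whp every difference contains $o(m)$ examples. The left side of (3) is a uniformly continuous function of the $f_V^\pm$ and $P(G\mid V)$. It therefore changes by $o(1)$ in passing from $G^-$ to $G$. □

**The smallest hypothesis** The two bounds meet.

**Theorem 1** *Let $0\le\tau<\eta$. For either kind of noise, the following hold whp.*

1. *$s_m(\tau)=\bigl(\nu(h(\eta)-h(\tau))+o(1)\bigr)\,m/\Lambda$.*
2. *Every hypothesis of size $(1+o(1))s_m(\tau)$ that $\tau$-fits the sample has error $\nu\,\dfrac{\eta-\tau}{1-2\tau}+o(1)$.*
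3. *Algorithm A, run until all positive examples are covered, uses $(1+o(1))s_m(0)$ rectangles.*

*Proof.* Fix a small $\delta>0$.

*Upper bound for $\tau=0$.* As in [Chv79], give each positive example a *price*: the reciprocal of the number of examples newly covered in the step of Algorithm A that covers it. The size of the output is the sum of the prices.

Suppose that at some step a region $R$ has $n_R$ negative examples and at least $i\ge m/\Lambda^2$ uncovered positive ones. Apply Lemma 1 to $i$ of these positive examples and all $n_R$ negative ones, with
$$a=t=\Bigl\lfloor\frac{(1-\delta)\Lambda}{\ln(1+n_R/i)+1/\Lambda}\Bigr\rfloor .$$
The resulting rectangle, intersected with $R$, is available to the algorithm. Since $\ln(1+n_R/i)\le2\ln\Lambda$, the rounding is negligible. Every price in this step is therefore at most
$$\frac{\ln(1+n_R/i)+1/\Lambda}{(1-2\delta)\Lambda}.\tag{4}$$

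Use (4) for the $i$th last positive example of $R$ to be covered, and use the bound 1 when $i<m/\Lambda^2$. If $R$ has $p_R$ positive examples, then
$$\sum_{i\le p_R}\ln(1+n_R/i)=\ln\binom{p_R+n_R}{p_R}.$$
Whp this is $(P(R)h(\eta)+o(1))m$ for regions in $Z$, and it is 0 for the others. Summing over regions and letting $\delta\to0$, the algorithm uses at most $(\nu h(\eta)+o(1))m/\Lambda$ rectangles.

*Upper bound for $\tau>0$.* Fix $\sigma\in(0,\tau)$. Cover each region outside $Z$ by one rectangle. In a region $R$ in $Z$, let $U$ and $N$ initially be its positive and negative examples, and write $u=|U|/|U\cup N|$. While $u>\sigma$ and $|U|\ge m/\Lambda^2$, put
$$t=\Bigl\lfloor\frac{(1-2\delta)\Lambda}{d(1-\sigma\|u)}\Bigr\rfloor,\qquad a=t-\lfloor\sigma t\rfloor ,$$
and add the rectangle given by Lemma 1, intersected with $R$. Remove from $U$ exactly $a$ points that it covers. Remove from $N$ exactly $t-a$ points, including all those that it covers.

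Whp $u\le1-\tau$ initially, and $u$ never increases, because $a/t\ge1-\sigma$. Hence $t=\Theta(\Lambda)$ and $t\,d(a/t\|u)=(1-2\delta)\Lambda+O(1)$, so the lemma applies.

Consider $\Psi=|U\cup N|\,(h(u)-h(\sigma))$, which is positive before every step. It is a concave function of $(|U|,|N|)$, so a step decreases it by at least
$$a\ln\frac1u+(t-a)\ln\frac1{1-u}-t\,h(\sigma)=t\,d(a/t\|u)+t\bigl(h(a/t)-h(\sigma)\bigr)\ge(1-3\delta)\Lambda .$$
Initially $\Psi=\bigl(P(R)(h(\eta)-h(\sigma))+o(1)\bigr)m$, which bounds the number of steps.

Every disagreement in $R$ is a removed negative example or a point of the final $U$. These make up at most a fraction $\sigma+o(1)$ of the examples in $R$, so the hypothesis $\tau$-fits the sample. Letting $\sigma\to\tau$ and $\delta\to0$ gives the upper bound in part 1.

*Lower bound and error.* Let $G$ be a hypothesis of size $s\le m/\Lambda$ that $\tau$-fits the sample. Draw $V\subseteq Z$ from $\{C,\bar C\}$ with probability $P(V)/\nu$. Then draw a label $Y$, equal to $+$ with probability $p_V$, and a prediction $\hat Y$, equal to $+$ with probability $f_V^Y$.

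Let $D$ indicate $Y\ne\hat Y$, and put $\hat\tau=\Pr[D=1]$. The hypothesis has $(\nu\hat\tau+o(1))m$ disagreements in $Z$, so $\hat\tau\le\tau+o(1)$. Also
$$\sum_{V\subseteq Z}P(V)I_V=\nu\bigl[h(\eta)-H(D\mid V,\hat Y)\bigr]=\nu\bigl[h(\eta)-h(\hat\tau)+I(D;V,\hat Y)\bigr].$$
With (3), this gives the lower bound in part 1. Part 3 follows.

If $s=(1+o(1))s_m(\tau)$, the same comparison forces
$$\hat\tau=\tau+o(1),\qquad I(D;V,\hat Y)=o(1),\qquad P(G\mid V)=f_V+o(1)\ \text{ for both }V.$$
Let $F$ indicate that $\hat Y$ differs from the true label of $V$, and put $x=\Pr[F=1]$. By Pinsker's inequality, $D$ and $F$ are asymptotically independent. The label is reversed exactly when $D\ne F$, so
$$\eta=x(1-\tau)+(1-x)\tau+o(1).$$
The error within $Z$ is therefore $\nu x+o(1)=\nu(\eta-\tau)/(1-2\tau)+o(1)$.

Under restricted noise, $\hat\tau=\tau+o(1)$ leaves only $o(m)$ disagreements in $C$. Thus $f_C=1-o(1)$, and the error outside $Z$ is $o(1)$. □

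**Application: Algorithm A under unrestricted noise** In [Sak90], Algorithm A stops as soon as fewer than $\tau m$ positive examples are uncovered. With the noise rate known, $\tau=\eta+\epsilon(1-2\eta)/4$, where $\epsilon$ is the desired error. The analysis there needs restricted noise, although other methods learn this class under unrestricted noise [BGM+98]. We show that without the restriction, the error of Algorithm A stays above $2\eta\pi$ however small $\epsilon$ is.

**Theorem 2** *Under classification noise, let $\eta\le\tau<\eta+\pi(1-2\eta)$. Whp Algorithm A with threshold $\tau$ produces a hypothesis with error $2\eta\pi+\tau-\eta+o(1)$.*

*Proof.* Rectangles cut out at most $(m+1)^{2k}$ subsets of the sample, and each label is negative with probability at least $\eta$. So whp each step covers $O(\ln m)$ examples. The algorithm thus covers $(\kappa+o(1))m$ examples in all, where
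$$\kappa=\pi(1-2\eta)-(\tau-\eta).$$

Since $f_V^-=0$, we have $I_V=F_{p_V}(f_V)$, where
$$F_p(f)=\int_0^f\ln\frac{1-x}{p-x}\,dx .$$
Let $C$ contain $m^+$ positive and $m^-$ negative examples. At the start of the step that covers the $j$th example, some region in $C$ has a ratio of uncovered positive to negative examples of at least $(m^+-j)/m^-$. This region has $\Omega(m)$ uncovered positive examples, so (4) applies. Summing the prices and letting $\delta\to0$, the size $s$ of the output satisfies
$$s\Lambda/m\le\pi F_{1-\eta}(\kappa/\pi)+o(1).$$

On the other hand, $\pi f_C+(1-\pi)f_{\bar C}=\kappa+o(1)$. The slope of $F_{1-\eta}$ on $[0,\kappa/\pi]$ is at most $\ln2$, whereas the slope of $F_\eta$ is at least $\ln(1/\eta)$. Hence
$$\sum_VP(V)I_V\ge\pi F_{1-\eta}(\kappa/\pi)+(1-\pi)f_{\bar C}\ln\frac1{2\eta}-o(1).$$
By (3), $f_{\bar C}=o(1)$ and $P(G\mid V)=f_V+o(1)$ for both $V$. The error is therefore $\pi-\kappa+o(1)$. □

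## 5 Worst-Case Samples in the Plane

The price argument, with the whole cube as the only region, applies to every labeling of the sample. Combined with Theorem 1 for $\eta$ near $\frac12$, it shows that shattering $m$ random points in the square takes $(1+o(1))m/\log_2\log_2m$ rectangles. The best point sets need half as many.

**Theorem 3** *The class of unions of at most $s$ axis-parallel rectangles in the plane has VC dimension $(2+o(1))\,s\log_2\log_2s$.*

*Proof of the upper bound.* We count the subsets of an $m$-point set that such unions cut out, for $m\ge4s$. A small perturbation loses none of these subsets, so assume that all coordinates are distinct. Rescale the abscissas to $\frac12,\frac32,\dots,m-\frac12$.

As in [AES10], each rectangle splits into at most two *anchored* rectangles. The horizontal side of an anchored rectangle is an initial or a final part of a dyadic interval. Its *type* is the length of that interval together with the anchoring end. There are $T=O(\ln m)$ types, and each divides the points into vertical strips.

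We encode a union of at most $2s$ anchored rectangles as follows. Go through the types in a fixed order. For each type and each strip, visit the points in decreasing distance from the anchoring edge. On reaching an unmarked point $p$ that lies in a rectangle $R$ of the current type, mark all unmarked points of $R$.

Points of $R$ farther from the edge than $p$ have already been marked. Sort by ordinate the previously unmarked points of the strip that are no farther from the edge than $p$. The newly marked points are then $p$, the $a$ points preceding it, and the $c$ points following it, for some $a,c\ge0$. Record $(p,\text{type},a,c)$.

There are at most $2s$ records, their points are distinct, and $\sum(a+c)\le m$. The set of records determines the whole process, and hence the subset cut out. The number of subsets is therefore at most
$$\sum_{r\le2s}\binom mr\,T^r\binom{m+2r}{2r}\le\exp\Bigl(2s\ln\ln m+O\bigl(s\ln\tfrac ms\bigr)\Bigr).$$
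For fixed $\delta>0$, large $s$, and $m=\lceil(2+\delta)s\log_2\log_2s\rceil$, this is less than $2^m$. □

*Proof of the lower bound.* We build a point set on which one rectangle cuts out two independently chosen pieces. The construction places the familiar configuration of two facing staircases at every scale of a randomized digit-reversal set. A level-by-level random construction is also used, for a coloring problem, in [Tom26].

Fix $0<\delta<\frac16$. For a large integer $L$, put
$$\lambda=\ln L,\quad\gamma=\lambda^{-1/2},\quad b=\lceil\lambda^{10}\rceil,\quad K=2L^2,\quad n=Kb,\quad m=n^L .$$
Then $\ln\ln m=(1+o(1))\lambda$.

*Step 1: the point set.* Points are indexed by $x\in\{0,\dots,n-1\}^L$. The point $x$ has abscissa $\sum_jx_jn^{j-1}$ and ordinate $\sum_jy_jn^{-j}$. The digits $y_j$ are assigned for $j=1,\dots,L$ in turn.

A *window* of level $j$ is the set of points with given $y_1,\dots,y_{j-1},x_{j+1},\dots,x_L$. We name windows by their level and these digits. Inductively, a window has one point for each value of $x_j$. Its *block* $i$, for $0\le i<K$, consists of its $b$ points with $\lfloor x_j/b\rfloor=i$. The blocks with $i<K/2$ form the *left half* of the window, and the others form the *right half*.

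Put $\sigma(i)=K/2-1-i$ on the left and $\sigma(i)=3K/2-1-i$ on the right. Assign to the points of block $i$ the digits $y_j\in\{\sigma(i)b,\dots,\sigma(i)b+b-1\}$ by an independent uniformly random bijection. Then $x_j\mapsto y_j$ is a permutation in each window, which maintains the induction.

Order left blocks by decreasing $y_j$ and right blocks by increasing $y_j$. A *piece* is a nonempty initial segment of a block. We need two properties.

* *Any piece is cut out by one rectangle, and so is the union of a left and a right piece of the same window.* The first claim is immediate. For the second, let the pieces be $\{y_j\ge\alpha\}$ in block $i$ and $\{y_j\le\alpha'\}$ in block $i'$, where $\alpha,\alpha'$ are digits occurring in these blocks. Within the window, the conditions $ib\le x_j<(i'+1)b$ and $\alpha\le y_j\le\alpha'$ define a rectangle. It excludes the intermediate blocks, because $\sigma$ decreases on each half.
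* *Call $(\lfloor x_1/b\rfloor,\dots,\lfloor x_L/b\rfloor)$ the component of $x$. Each block lies in one component, and the blocks of a window lie in distinct components.* This holds because $\lfloor y_l/b\rfloor=\sigma(\lfloor x_l/b\rfloor)$ for every $l$.

*Step 2: good pieces exist.* Consider data $(U,N,\omega,\varphi)$ of the following form:

* $U$ and $N$ are disjoint sets of indices;
* $\omega$ gives each named half-window a weight that is a multiple of $\gamma$ in $[\gamma,1+\gamma]$;
* $\varphi$ maps $U$ to multiples of $\gamma^3$ in $[0,\lambda/2]$.

There are at most $(3\lambda^4)^m$ choices of data. For a block $B$, let $\omega_B$ be the weight of its half-window, and put $a_B=|U\cap B|$ and $c_B=|N\cap B|$. If $a_B\ge1$, let $\varphi_B$ be the mean of $\varphi$ on $U\cap B$, and put
$$\ell_B=\ln(1+c_B/a_B)+\gamma,\qquad t_B=\lfloor(1-\delta)\lambda/\ell_B\rfloor .$$
Note that $\ell_B=O(\ln\lambda)$, $t_B\le\lambda^{3/2}$, and $\gamma^2\le\omega_B\ell_B\le\lambda/2$.

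Call $B$ *eligible* if $a_B\ge\lambda^4$ and $\varphi_B\ge\omega_B\ell_B-3\gamma^3$. An eligible block *succeeds* if the first $t_B$ points of $(U\cup N)\cap B$ all lie in $U$ and the mean of $\varphi$ on them is at least $\varphi_B-\gamma^3$.

The first condition holds with probability at least $e^{-t_B\ell_B}(1-t_B^2/a_B)\ge L^{\delta-1}/2$. Given it, the mean of $\varphi$ on these points has expectation $\varphi_B$ and lies in $[0,\lambda/2]$. The second condition then holds with probability at least $\gamma^3/\lambda$. So an eligible block succeeds with probability at least $q=L^{\delta-1}\lambda^{-3}$.

Expose the blocks one at a time, level by level. Eligibility is known before the order of a block is drawn. Put $E=Lm/(b\lambda^5)$. The probability that at least $E$ blocks are eligible and none succeeds is at most
$$e^{-qE}=\exp\bigl(-mL^\delta\lambda^{-O(1)}\bigr).$$
By a union bound, we may fix a point set on which this happens for no choice of data.

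*Step 3: covers of small weight.* Fix any subset $U_0$ of the points, and let $N$ be its complement. A *cover* is a family of pieces, at most one per block, that avoids $N$ and contains all but at most $m/\lambda^2$ points of $U_0$. Let $l_W$ and $r_W$ count its left and right pieces in the window $W$. We claim that for any numbers $w_W\in[0,1]$, some cover satisfies
$$\sum_W\bigl(w_Wl_W+(1-w_W)r_W\bigr)\le M,\qquad\text{where } M=(1+3\delta)\frac{m\ln2}{2\lambda}.\tag{5}$$

Define $\omega$ by raising $w_W$ and $1-w_W$ to the next larger multiples of $\gamma$. Let $U\subseteq U_0$ be the set not yet covered, and suppose $|U|\ge m/\lambda^2$. For $p\in U$ put
$$\psi(p)=\frac1L\sum_{B\ni p}\omega_B\ell_B,$$
and let $\varphi$ be $\psi$ rounded down to a multiple of $\gamma^3$. Every point lies in $L$ blocks. Summing over the blocks that meet $U$ therefore gives
$$\sum_Ba_B\bigl(\varphi_B-\omega_B\ell_B+3\gamma^3\bigr)\ge2\gamma^3L|U|\ge2Lm\lambda^{-7/2}.$$
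The blocks with $a_B<\lambda^4$ contribute at most $Lm\lambda^{-5}$ in all. The other ineligible blocks contribute negatively, and each eligible block contributes at most $b\lambda$. Hence at least $E$ blocks are eligible, and some block $B$ succeeds. It has a piece that avoids $N$ and covers points of $U$ whose total $\psi$-value is at least
$$t_B(\omega_B\ell_B-4\gamma^3)\ge(1-2\delta)\lambda\,\omega_B .$$

Add this piece, and consider the potential
$$\Phi=\frac1L\sum_{B'}\omega_{B'}\Bigl[\ln\binom{a_{B'}+c_{B'}}{a_{B'}}+\gamma a_{B'}\Bigr].$$
Removing one point $p$ from $U$ lowers $\Phi$ by $\psi(p)$ and does not decrease the remaining values of $\psi$. So the new piece lowers $\Phi$ by at least $(1-2\delta)\lambda\omega_B$.

The two weights of a window sum to at most $1+2\gamma$, so initially $\Phi\le\frac m2(1+2\gamma)(\ln2+\gamma)$. Repeat until $|U|<m/\lambda^2$, and keep only the longest piece in each block. The total weight is at most $M$, which proves (5).

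*Step 4: pairing the pieces.* By (5) and the minimax theorem, there is a distribution on covers with
$$\sum_W\max(\mathbf E\,l_W,\mathbf E\,r_W)\le M.$$
Draw an independent cover for each component, and keep only its pieces in that component. This preserves $\mathbf E\,l_W$, $\mathbf E\,r_W$, and the expected number of uncovered points.

Now $l_W$ and $r_W$ are each sums of $K/2=L^2$ independent indicators, so their standard deviations are at most $L/2$. Thus $\mathbf E\max(l_W,r_W)\le\max(\mathbf E\,l_W,\mathbf E\,r_W)+L$.

By Step 1, the pieces in $W$ need only $\max(l_W,r_W)$ rectangles. Use one more rectangle for each uncovered point. There are $m/(2Lb)$ windows, so some outcome cuts out $U_0$ with at most
$$M+\frac m{2b}+\frac m{\lambda^2}\le s_0,\qquad\text{where } s_0=(1+4\delta)\frac{m\ln2}{2\lambda},$$
rectangles. Since $U_0$ was arbitrary, the $m$ points are shattered.

Finally, given a large $s$, take the largest $L$ with $m\le\sqrt s$. Then $\lambda=(1+o(1))\ln\ln s$. Placing $\lfloor s/s_0\rfloor$ copies of the point set in disjoint squares gives a set of size $(2-o(1))\,s\log_2\log_2s/(1+4\delta)$ shattered by unions of $s$ rectangles. Let $\delta\to0$. □

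## 6 Concluding Remarks

For unions of rectangles, the size of the smallest acceptable hypothesis changes abruptly at the noise rate. Above it, the target itself meets the threshold whp. Below it, the size is the rate-distortion function of the noise times $m/((k-1)\ln\ln m)$, and under classification noise the error rises from 0 to $\eta$ as $\tau$ falls from $\eta$ to 0. All these statements are asymptotic, and our error terms decay very slowly.

For $0<\tau<\eta$ our construction uses the regions of the target, so it proves existence only. Does a natural greedy rule that may cover negative examples attain $s_m(\tau)$? It would also be interesting to find the analogue of Theorem 3 in three dimensions, where one rectangle may be able to combine more than two pieces.
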